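\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newenvironment{ass}[1]{\par\medskip\noindent\textbf{Assumption (#1).}}{\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathsf A}
\newcommand{\U}{\mathsf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\interior}{\operatorname{int}}

\begin{document}

\title{A first-order proof of the Fissler--Ziegel theorem\\ on spectral risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fissler and Ziegel proved that a finite mixture of Expected Shortfalls is elicitable together with the corresponding quantiles, and they determined the strictly consistent scoring functions. The difficult half of their theorem says that there are no other such functions. We prove it with first derivatives only. If the class of distributions approximates point masses, then the vector field in Osband's principle remains a gradient when any integrable distribution with a density is inserted, and inserting uniform distributions reveals the score. This replaces the analysis of the Hessian, makes three hypotheses superfluous and weakens a fourth. We also include short proofs of Osband's principle and of the sufficiency half in its corrected form, so that the whole argument is self-contained.
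\end{abstract}

\section{Introduction}

A point forecast for a random quantity $Y$ reports a functional $T(F)$ of its distribution $F$. To rank such forecasts, one needs a scoring function whose expectation is smallest at the true value, and $T$ is called elicitable if there is one. Expected Shortfall is not elicitable \citep{Weber,Gneiting}. After a partial result of \citet{AS}, \citet[Theorem 5.2]{FZ} showed that it becomes so when reported together with Value at Risk. Their theorem covers every spectral risk measure whose spectral measure has finite support in $(0,1)$. It asserts (i) joint elicitability with the relevant quantiles, (ii) consistency of an explicit family of scores, and (iii) that this family contains every sufficiently regular strictly consistent score. Part (ii) is false for some convex action domains, and \citet{FZcorr} repaired it by a condition on the domain. We prove all three parts, with a condition in (ii) that is implied by theirs.

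Short proofs of sufficiency are known. \citet{FK} and \citet{Brehmer} obtain (i) by eliciting a minimal expected score jointly with its minimizer. \citet[Theorem 3.2]{FZrange} and \citet[Theorem 5.3]{FLWW} treat related functionals by correcting one coordinate of the forecast at a time, and the same idea underlies \citet[Proposition 2]{FZcorr}. Our proof of (i) and (ii) is a condensed version of this idea.

Our contribution concerns (iii). The starting point is the principle of \citet{Osband}, which expresses the gradient of the expected score as $h(x)\bar V(x,F)$ for an identification function $V$ and an unknown matrix $h$. \citet{FZ} show that $h$ is locally Lipschitz and differentiate again, using the theorems of Rademacher and Schwarz. They eliminate entries of $h$ by varying the density of $F$ on level sets of $T$, solve differential equations for the other entries, and recover the score from a separate pointwise integration formula. The most economical version of this argument that we know is the one given for Range Value at Risk in \citet[Theorem 3.5]{FZrange}. There, a better identification function makes $h$ diagonal, but the stages are the same.

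We keep that identification function and avoid the second differentiation. A vector field is a gradient if its integrals around closed polygons vanish. For the field $h\bar V(\cdot,F)$, this condition is linear in $F$ and involves no values of a density. It therefore passes from a class that approximates point masses to all integrable distributions with a density, whether or not the score is consistent for them. We are then free to insert uniform distributions, and the product rule does the rest.

Section \ref{sec:basic} fixes the terminology, and Section \ref{sec:osband} treats Osband's principle. The theorem is stated in Section \ref{sec:spectral} and the method is discussed in Section \ref{sec:discussion}. Section \ref{sec:proofs} contains all proofs.

\section{Scoring and identification functions}\label{sec:basic}

\subsection{Notation and definitions}

Let $\F$ be a class of distributions on $\R$, identified with their distribution functions, and let $T\colon\F\to\A\subseteq\R^k$. A function $g(x,y)$ is \emph{$\F$-integrable} if $g(x,\cdot)$ is $F$-integrable for all $x$ and all $F\in\F$. We then write $\bar g(x,F)=\int g(x,y)\diff F(y)$.

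An $\F$-integrable $S\colon\A\times\R\to\R$ is \emph{(strictly) $\F$-consistent} for $T$ if $T(F)$ is a (unique) minimizer of $\bar S(\cdot,F)$ for each $F\in\F$. The functional is \emph{$k$-elicitable} if it has a strictly $\F$-consistent score. An $\F$-integrable $V\colon\A\times\R\to\R^k$ is a \emph{strict $\F$-identification function} if $T(F)$ is the unique zero of $\bar V(\cdot,F)$ for each $F\in\F$.

Put $F^{-1}(q)=\inf\{v:F(v)\ge q\}$ for $q\in(0,1)$. The $q$-quantile is \emph{unique} if $F(v)>q$ for all $v>F^{-1}(q)$. The words `increasing' and `between' are used in the weak sense. Gradients refer to $x$, and $e_1,\dots,e_k$ is the standard basis of $\R^k$.

\subsection{Basic results}

The classical scores for quantiles and means \citep{Savage,Gneiting} improve as the forecast moves towards the truth. We need this fact in the following local form. For $q\in(0,1)$ and $H\colon\R\to\R$, set
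\[
s_{q,H}(v,y)=\one\{y\le v\}\big(H(v)-H(y)\big)-qH(v).
\]

\begin{lem}\label{lem:monotone}
\begin{enumerate}
\item[(i)] Let $v'\ne v$ lie between $v$ and $F^{-1}(q)$, and let $H$ be increasing between $v$ and $v'$. Then
\[
\int\big(s_{q,H}(v,y)-s_{q,H}(v',y)\big)\diff F(y)\ge0.
\]
The inequality is strict if $H$ is strictly increasing there and the $q$-quantile of $F$ is unique.
\item[(ii)] Let $w'\ne w$ lie between $w$ and $m\in\R$, and let $\G$ be convex with derivative $G$ between $w$ and $w'$. Then
\[
G(w)(w-m)-\G(w)\ge G(w')(w'-m)-\G(w').
\]
The inequality is strict if $\G$ is strictly convex.
\end{enumerate}
\end{lem}

\section{Osband's principle}\label{sec:osband}

The assumptions in this section carry the labels of \citet{FZ}. We state the first in a form that is equivalent to theirs for convex $\F$.

\begin{ass}{V1}
For each $x\in\interior(\A)$, the set $\{\bar V(x,F):F\in\F\}$ contains a neighborhood of $0$.
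\end{ass}

\begin{ass}{S1}
All expected scores $\bar S(\cdot,F)$, $F\in\F$, are of class $C^1$ on $\interior(\A)$.
\end{ass}

The next result is Theorem 3.2 of \citet{FZ} and goes back to \citet{Osband}. Its algebraic content is also isolated in \citet[Lemma 4.4]{Navas}. The proof below works for any observation domain.

\begin{prop}[Osband's principle]\label{prop:osband}
Let $\F$ be convex. Let $V$ be a strict $\F$-identification function and $S$ an $\F$-consistent score for $T$, satisfying (V1) and (S1). Then there is $h\colon\interior(\A)\to\R^{k\times k}$ with
\[
\nabla\bar S(x,F)=h(x)\bar V(x,F),\qquad x\in\interior(\A),\ F\in\F.
\]
If all $\bar V(\cdot,F)$ and $\nabla\bar S(\cdot,F)$ are continuous (locally Lipschitz), then so is $h$.
\end{prop}

Two more assumptions connect expectations with pointwise values.

\begin{ass}{F1}
Each point mass $\delta_y$, $y\in\R$, is the weak limit of a sequence in $\F$ whose supports lie in a common compact set.
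\end{ass}

\begin{ass}{VS1}
Each $S(x,\cdot)$ is locally bounded, and $S(x,\cdot)$ is continuous at $y$ for Lebesgue almost all $(x,y)\in\A\times\R$.
\end{ass}

In \citet{FZ}, local boundedness is a standing convention from their Definition 2.1. The following approximation argument is also taken from their paper.

\begin{lem}\label{lem:dirac}
Assume (F1), and let $\varphi\colon\R\to\R$ be locally bounded and $\F$-integrable. If $\int\varphi\diff F\ge0$ for all $F\in\F$, then $\varphi\ge0$ at each continuity point of $\varphi$. The same holds with `$=$' in place of `$\ge$'.
\end{lem}

\section{Spectral risk measures}\label{sec:spectral}

Fix $k\ge2$, levels $0<q_1<\dots<q_{k-1}<1$ and positive weights $p_1,\dots,p_{k-1}$ with sum one. From now on, the index $r$ ranges over $\{1,\dots,k-1\}$, and $c_r=p_r/q_r$. For $F$ with finite first moment, let
\[
T_r(F)=F^{-1}(q_r),\qquad T_k(F)=\sum_r c_r\int_0^{q_r}F^{-1}(u)\diff u.
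\]
Thus $T_k$ is the spectral risk measure with spectral measure $\sum_r p_r\delta_{q_r}$. For $k=2$, the functional $T$ is the pair (Value at Risk, Expected Shortfall). Define $V,W\colon\R^k\times\R\to\R^k$ by $V_r(x,y)=W_r(x,y)=\one\{y\le x_r\}-q_r$ and
\[
V_k(x,y)=x_k-\sum_r c_r\,y\,\one\{y\le x_r\},\qquad
W_k(x,y)=x_k+\sum_r c_r\big((x_r-y)^+-q_rx_r\big).
\]
The function $V$ is the one in \citet{FZ}. For the variant $W$, see \citet[Example 3]{DFZ} and \citet[Proposition 3.1]{FZrange}.

The scores of \citet[equation (5.2)]{FZ} can be written as
\begin{equation}\label{eq:S}
S(x,y)=\sum_r s_{q_r,G_r}(x_r,y)+G_k(x_k)W_k(x,y)-\G_k(x_k)+a(y),
\end{equation}
where $G_r,a\colon\R\to\R$, and $\G_k\colon\A'_k\to\R$ has derivative $G_k$. Here $\A'_j=\{x_j:x\in\A\}$. For $w\in\A'_k$ we also put
\[
\A'_{r,w}=\{x_r:x\in\A,\ x_k=w\},\qquad H_{r,w}(v)=G_r(v)+c_rG_k(w)\,v.
\]

It remains to formulate the condition on the action domain. Let $t\in T(\F)$, and let $z,z'\in\A'_1\times\dots\times\A'_k$ differ in exactly one coordinate $j$, with $z'_j$ between $z_j$ and $t_j$. We call $z\to z'$ a \emph{step towards $t$} in each of the following cases:
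\begin{enumerate}
\item[(a)] $j<k$ and $z_j,z'_j\in\A'_{j,z_k}$;
\item[(b)] $j=k$ and $z'_k<z_k$;
\item[(c)] $j=k$ and $z_k<z'_k\le L(z,t):=t_k-\sum_r c_r\big((z_r-t_r)^+-q_r(z_r-t_r)\big)$.
\end{enumerate}

\begin{ass}{A1}
Each $t\in T(\F)$ can be reached from each $x\in\A$ by finitely many steps towards $t$.
\end{ass}

Such steps exist whenever $x_r,t_r\in\A'_{r,w}$ for all $r$, where $w=\min(x_k,t_k)$: lower the last coordinate to $w$, correct the other coordinates, and raise the last one to $t_k$. In particular, (A1) holds if $\A$ is stable under lowering the last coordinate. This covers $\R^k$, the half-plane $\{x_1\ge x_2\}$ for $k=2$, and the open convex set
\[
\U=\Big\{x\in\R^k: x_1<\dots<x_{k-1},\ x_k<\sum_r d_rx_r\Big\},
\]
where $d_r=(q_r-q_{r-1})(c_r+\dots+c_{k-1})>0$ and $q_0=0$.

\begin{thm}\label{thm:main}
Let the distributions in $\F$ have finite first moments.
\begin{enumerate}
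\item[(i)] If their $q_r$-quantiles are unique, then $T$ is $k$-elicitable.

\item[(ii)] Let $\A\supseteq T(\F)$ be convex and satisfy (A1), and let $S$ be an $\F$-integrable function of the form \eqref{eq:S}. If $\G_k$ is convex and each $H_{r,w}$ is increasing on $\A'_{r,w}$, then $S$ is $\F$-consistent for $T$. If convexity and monotonicity are strict and the $q_r$-quantiles are unique, then $S$ is strictly $\F$-consistent.

\item[(iii)] Let the distributions in $\F$ have continuous densities and unique $q_r$-quantiles. Then $V$ and $W$ are strict $\F$-identification functions for $T$, and their expectations are of class $C^1$.

Suppose further that $\F$ is convex and satisfies (F1). Then $\A:=T(\F)$ equals $\U$. Every strictly $\F$-consistent $S\colon\A\times\R\to\R$ satisfying (S1) and (VS1) has the form \eqref{eq:S} almost everywhere, with $G_1,\dots,G_k\in C^1(\R)$, with $\G_k$ strictly convex, and with each $H_{r,w}$ strictly increasing on $\A'_{r,w}$.
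\end{enumerate}
\end{thm}

\begin{rem}
The original part (iii) has three more hypotheses: (V1), that $\interior(\A)$ is a star domain, and a condition (V4) which allows the densities at the quantiles to be varied separately while $T$ is kept fixed. In place of (S1) it has the stronger condition (S2), which adds a locally Lipschitz gradient and continuous second derivatives at $T(F)$.
\end{rem}

\begin{rem}
Assumption (A1) is absent from the original part (ii), but it cannot be omitted. The following is a quadratic instance of the counterexample in \citet{FZcorr}. Take $k=2$, $q_1=\alpha<1/2$, $\F=\{\delta_0\}$, $\A=\{|x_2|\le x_1\}$, $G_1(v)=v^2/2$, $\G_2(w)=\alpha w^2/2$ and $a=0$. Then $H_{1,w}(v)=v^2/2+wv$ is strictly increasing on $[|w|,\infty)$, yet
\[
S(1,-1,0)=\alpha-1/2<0=S(0,0,0).
\]
The corrected statement \citep[Proposition 2]{FZcorr} requires a sequence of steps of types (a)--(c) inside $\A$, leading from $x$ to a point $z$ with $z_r,t_r\in\A'_{r,\min(z_k,t_k)}$ for all $r$. (The function $B$ used there is $-L$.) By the observation following (A1), this implies (A1). Hence part (ii) contains the corrected statement.
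\end{rem}

\begin{rem}
As in \citet[Theorem 3.2]{FZrange}, integrability is required of \eqref{eq:S} as a whole. If the functions $\one_{(-\infty,v]}G_r$ are $\F$-integrable, then so is $a$. Such termwise integrability is not needed in (ii) and cannot be deduced in (iii). For example, $k=2$, $G_1(v)=v^3$, $\G_2=\exp$ and $a(y)=\one\{y\le0\}y^3$ give a strictly consistent score even when third moments are infinite.
\end{rem}

The equality $T(\F)=\U$ and assumption (V1) come from the next lemma. Let $\Pc$ be the class of \emph{all} distributions with a Lebesgue density and a finite first moment.

\begin{lem}\label{lem:range}
\begin{enumerate}
\item[(i)] A point $x\in\R^k$ lies in $\U$ if and only if $\bar W(x,P)=0$ for some $P\in\Pc$.
\item[(ii)] If $\F\subseteq\Pc$ is convex and satisfies (F1), then $\{\bar W(x,F):F\in\F\}$ contains a neighborhood of $0$ for each $x\in\U$.
\end{enumerate}
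\end{lem}

\section{Discussion}\label{sec:discussion}

Symmetry of the Hessian and vanishing of integrals around closed paths express the same constraint, but they depend on $F$ in different ways. The Hessian contains values of the density, over which weak convergence gives no control. This is why the second-order argument calls for (V4). The integrals are expectations of fixed functions of $y$. They are controlled by (F1), which the original theorem already assumes in order to reach a pointwise conclusion.

Accordingly, Lemma \ref{lem:dirac} does three jobs below. It yields (V1), it replaces $\F$ by $\Pc$, and it turns the formula for expected scores into a pointwise one. Apart from elementary integration theory, the only other tools are a separating hyperplane in $\R^k$ and the path criterion for gradient fields. We still use (S1), and we make no necessity claim for scores whose expectations are not of class $C^1$.

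\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma \ref{lem:monotone}}

(i) Let $u<u'$ be the points $v,v'$ in increasing order. Put $t=F^{-1}(q)$, $\Delta=H(u')-H(u)$ and $D=s_{q,H}(u',\cdot)-s_{q,H}(u,\cdot)$. Then $D(y)+q\Delta$ equals $\Delta$ for $y\le u$, equals $H(u')-H(y)\in[0,\Delta]$ for $u<y<u'$, and vanishes for $y\ge u'$. Hence
\[
\Delta\big(F(u)-q\big)\le\int D\diff F\le\Delta\big(F(u'-)-q\big).
\]
The lower bound is nonnegative if $t\le u$, and the upper bound is nonpositive if $u'\le t$. This proves the inequality. Under the additional hypotheses, the relevant bound is nonzero if $v'\ne t$. If $v'=t$, pass through the midpoint of $v$ and $t$.

(ii) The difference of the two sides is
\[
\big(G(w)-G(w')\big)(w'-m)+\big[\G(w')-\G(w)-G(w)(w'-w)\big].
\]
Both terms are nonnegative, and the second is positive if $\G$ is strictly convex.
\qed

\subsubsection*{Proof of Proposition \ref{prop:osband}}

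Fix $x\in\interior(\A)$. Since $\F$ is convex,
\[
K=\big\{\lambda\big(\bar V(x,F),\nabla\bar S(x,F)\big):\lambda\ge0,\ F\in\F\big\}
\]
is a convex cone. By (V1), its projection to the first factor is $\R^k$. Moreover, $(0,u)\in K$ forces $u=0$, because $\bar V(x,F)=0$ makes $x$ an interior minimizer of $\bar S(\cdot,F)$. If $(v,u),(v,u')\in K$, choose $(-v,u'')\in K$ and add to get $u=-u''=u'$. So $K$ is the graph of a map on $\R^k$. This map is additive and positively homogeneous, hence linear, and $h(x)$ is its matrix.

For the last claim, choose $F_1,\dots,F_k\in\F$ such that the vectors $\bar V(x,F_i)$ are linearly independent. Near $x$ we then have $h=\big(\nabla\bar S(\cdot,F_i)\big)_i\,\big(\bar V(\cdot,F_i)\big)_i^{-1}$.
\qed

\subsubsection*{Proof of Lemma \ref{lem:dirac}}

Let $\varphi$ be continuous at $y$, and take $F_n\to\delta_y$ as in (F1). The function $\varphi$ is bounded on the union of the supports, and the $F_n$-mass outside any neighborhood of $y$ tends to zero. Therefore $\int\varphi\diff F_n\to\varphi(y)$.
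\qed

\subsubsection*{Proof of Lemma \ref{lem:range}}

(i) The equations $\bar W_r(x,P)=0$ say that $x_1<\dots<x_{k-1}$ and that $P$ gives mass $q_j-q_{j-1}$ to $J_j$ for $j=1,\dots,k$. Here $q_k=1$, and $J_1,\dots,J_k$ are the open intervals, from left to right, into which $x_1,\dots,x_{k-1}$ cut the line. In this case
\[
\bar W_k(x,P)=x_k-\sum_r c_r\int_{-\infty}^{x_r}y\diff P(y)=x_k-\sum_r d_r\mu_r,
\]
where $\mu_r$ is the conditional mean of $P$ on $J_r$. The $\mu_r\in J_r$ can be prescribed freely by using uniform distributions on short intervals. As $J_1$ is unbounded below, the possible values of $\sum_r d_r\mu_r$ form the interval $(-\infty,\sum_r d_rx_r)$.

(ii) The set in question is convex. If $0$ is not an interior point, there is $\lambda\ne0$ with $\lambda^\top\bar W(x,F)\ge0$ for all $F\in\F$. The function $\varphi=\lambda^\top W(x,\cdot)$ is affine on each $J_j$, and it is nonnegative there by Lemma \ref{lem:dirac}. A distribution $P$ as in (i) charges every $J_j$ and satisfies $\int\varphi\diff P=0$. So $\varphi$ vanishes on every $J_j$. Its slope on $J_1$ is $-\lambda_k\sum_r c_r$ and its jump at $x_r$ is $-\lambda_r$. Thus $\lambda=0$, a contradiction.
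\qed

\subsubsection*{Proof of Theorem \ref{thm:main} (i) and (ii)}

Let $F\in\F$ and $t=T(F)$. The quantity
\[
m(z):=z_k-\bar W_k(z,F)=-\sum_r c_r\,\bar s_{q_r,\id}(z_r,F)
\]
does not depend on $z_k$. It satisfies
\begin{equation}\label{eq:m}
m(t)=t_k,\qquad L(z,t)\le m(z)\le t_k;
\end{equation}
compare \citet{RU} and \citet{FZcorr}. Indeed, the equality follows from $\int(t_r-y)^+\diff F(y)=\int_0^{q_r}(t_r-F^{-1}(u))\diff u$. The upper bound follows from Lemma \ref{lem:monotone} (i) with $H=\id$, and the lower bound from $(z_r-y)^+-(t_r-y)^+\le(z_r-t_r)^+$.

For (ii), use \eqref{eq:S} to define $S$ on all of $\A'_1\times\dots\times\A'_k$, and consider a step $z\to z'$ towards $t$. As a function of $z_r$, the score is $s_{q_r,H_{r,z_k}}(z_r,y)$ plus terms free of $z_r$. Since $\A'_{r,z_k}$ is an interval, Lemma \ref{lem:monotone} (i) applies to steps of type (a). As a function of $z_k$, the expected score is $G_k(z_k)(z_k-m(z))-\G_k(z_k)$ plus terms free of $z_k$. In steps of type (b) or (c), $z'_k$ lies between $z_k$ and $m(z)$ by \eqref{eq:m}, so Lemma \ref{lem:monotone} (ii) applies.

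Thus each step changes the score by an $F$-integrable function whose expectation is nonpositive, and negative under the strict hypotheses. By (A1), this proves (ii). Part (i) is the case $\A=\R^k$, $G_r=0$, $\G_k=\exp$, $a=0$.
\qed

\subsubsection*{Proof of Theorem \ref{thm:main} (iii)}

For $P\in\Pc$ we have $\int(v-y)^+\diff P(y)=\int_{-\infty}^vP(u)\diff u$, and therefore
\begin{equation}\label{eq:W}
\bar W_r(x,P)=P(x_r)-q_r,\qquad
\nabla\bar W_k(x,P)=e_k+\sum_r c_r\big(P(x_r)-q_r\big)e_r.
\end{equation}
For $F\in\F$, this shows that $\bar W(\cdot,F)$ is of class $C^1$. Its first $k-1$ components vanish exactly when $x_r=T_r(F)$ for all $r$, and then $\bar W_k(x,F)=x_k-T_k(F)$ by \eqref{eq:m}. So $W$ is a strict $\F$-identification function. Both properties pass to $V$, because $V_k=W_k-\sum_r c_rx_rW_r$.

Now let $\F$ be convex and satisfy (F1). Lemma \ref{lem:range} (i) gives $T(\F)\subseteq\U$. Lemma \ref{lem:range} (ii) gives the reverse inclusion, as well as (V1) for $W$. Let $S$ be as in the theorem. By Proposition \ref{prop:osband}, there are continuous vector fields $h_1,\dots,h_k$ on $\U$, the columns of $h$, such that the fields
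\[
\theta_P:=\sum_{j=1}^k\bar W_j(\cdot,P)\,h_j,\qquad P\in\Pc,
\]
satisfy $\theta_F=\nabla\bar S(\cdot,F)$ for $F\in\F$.

We use two facts about continuous vector fields on an open convex set. First, such a field is a gradient if and only if its integral around every closed polygon vanishes. Second,
\begin{equation}\label{eq:fact}
\text{if $\varphi\,e_j$ is a gradient, then $\varphi$ depends on $x_j$ only,}
\end{equation}
because a potential is constant on each of the convex sections $\{x_j=v\}$.

\medskip\noindent
\emph{Step 1: $\theta_P$ is a gradient for every $P\in\Pc$.}
For a closed polygon $\gamma\colon[0,1]\to\U$, parametrized piecewise linearly, put
\[
\Phi(y)=\sum_{j=1}^k\int_0^1W_j(\gamma(u),y)\,h_j(\gamma(u))^\top\gamma'(u)\diff u.
\]
The integrands are bounded by a multiple of $1+|y|$. So $\Phi$ is locally bounded, and Fubini's theorem gives $\oint_\gamma\theta_P=\int\Phi\diff P$ for $P\in\Pc$. This integral is zero for $P\in\F$. If $y$ is not a coordinate of a vertex of $\gamma$, then each equation $\gamma_r(u)=y$ has finitely many solutions, and $\Phi$ is continuous at $y$ by dominated convergence. By Lemma \ref{lem:dirac}, $\Phi$ vanishes outside a finite set. Hence $\oint_\gamma\theta_P=0$ for all $P\in\Pc$.

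\medskip\noindent
\emph{Step 2: $h_k$ is a gradient.}
Given $\gamma$, take two uniform distributions $P,P'$ with different means, supported to the left of all coordinates of all points of $\gamma$. Along $\gamma$, the field $\theta_P-\theta_{P'}$ is a nonzero constant multiple of $h_k$. So $\oint_\gamma h_k=0$, and $h_k=\nabla g$ for some $g\in C^1(\U)$.

Put $\eta_r=h_r-c_r\,g\,e_r$. The product rule and \eqref{eq:W} give
\begin{equation}\label{eq:key}
\theta_P-\nabla\big(g\,\bar W_k(\cdot,P)\big)=\sum_r\big(P(x_r)-q_r\big)\eta_r-g\,e_k.
\end{equation}
By Step 1, the right-hand side is a gradient for every $P\in\Pc$.

\medskip\noindent
\emph{Step 3: $\eta_r=G_r'(x_r)e_r$ and $g=G_k(x_k)$.}
Fix $r$ and a bounded open box $B=I_1\times\dots\times I_k$ with closure in $\U$. The closures of $I_1,\dots,I_{k-1}$ are then disjoint. Insert into \eqref{eq:key} the uniform distributions on a short interval just to the right of $I_r$, on a short interval just to the left of $I_r$, and on $I_r$ itself. On $B$, the three choices give the same values $P(x_j)$ for $j<k$, $j\ne r$, whereas $P(x_r)$ is $0$, $1$ and a nonconstant affine function of $x_r$, respectively. Taking differences, we see that $\eta_r$ and $x_r\eta_r$ are gradients on $B$. Write $\eta_r=\nabla\varphi$ there. Then
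\[
\varphi\,e_r=\nabla(x_r\varphi)-x_r\eta_r
\]
is a gradient too, so $\varphi$ depends on $x_r$ only, by \eqref{eq:fact}.

Consequently, $\eta_r$ is parallel to $e_r$ and locally constant on each section $\{x\in\U:x_r=v\}$, $v\in\R$. These sections are nonempty and convex, so $\eta_r=G_r'(x_r)e_r$ for some $G_r\in C^1(\R)$. Each term of the sum in \eqref{eq:key} is now a gradient on $\U$, and hence so is $g\,e_k$. By \eqref{eq:fact}, $g=G_k(x_k)$, where $G_k$ is of class $C^1$ on $\A'_k=\R$.

\medskip\noindent
\emph{Step 4: the form of $S$.}
Let $\G_k$ be a primitive of $G_k$. For $F\in\F$, equation \eqref{eq:key} reads
\begin{equation}\label{eq:grad}
\nabla\bar S(x,F)=\nabla\big(G_k(x_k)\bar W_k(x,F)-\G_k(x_k)\big)+\sum_r\big(F(x_r)-q_r\big)G_r'(x_r)e_r.
\end{equation}
Let $S_0$ be the function \eqref{eq:S} with $a=0$. It is continuous in $y$. Since
\[
s_{q_r,G_r}(x_r,y)-s_{q_r,G_r}(z_r,y)=\int_{z_r}^{x_r}\big(\one\{y\le v\}-q_r\big)G_r'(v)\diff v,
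\]
equation \eqref{eq:grad} and Fubini's theorem show that, for $x,z\in\U$, the function
\[
y\mapsto S(x,y)-S(z,y)-\big(S_0(x,y)-S_0(z,y)\big)
\]
has expectation zero under every $F\in\F$. By Lemma \ref{lem:dirac}, it vanishes wherever $S(x,\cdot)$ and $S(z,\cdot)$ are both continuous. By (VS1), we can fix $z$ such that $S(z,\cdot)$ is continuous almost everywhere. With $a=S(z,\cdot)-S_0(z,\cdot)$, assumption (VS1) then gives $S(x,y)=S_0(x,y)+a(y)$ for almost all $(x,y)$.

\medskip\noindent
\emph{Step 5: strict monotonicity.}
By \eqref{eq:W} and \eqref{eq:grad},
\[
\partial_r\bar S(x,F)=H_{r,x_k}'(x_r)\,\bar W_r(x,F),\qquad
\partial_k\bar S(x,F)=G_k'(x_k)\,\bar W_k(x,F).
\]
Fix $j$. Let $H$ be $H_{j,w}$ on the open interval $\A'_{j,w}$ if $j<k$, and $G_k$ on $\R$ if $j=k$. Suppose that $H'\le0$ on a nonempty open subinterval $I$. Choose $t=T(F)\in\U$ with $t_j\in I$, and with $t_k=w$ if $j<k$. As $\bar W_j(t+ue_j,F)\ge0$ for $u\ge0$, we obtain $\bar S(t+ue_j,F)\le\bar S(t,F)$ for small $u>0$. This contradicts strict consistency. So the continuous function $H'$ is positive on a dense set, and $H$ is strictly increasing. For $j=k$, this says that $\G_k$ is strictly convex.
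\qed

\end{document}
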